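\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\cut}{\mathrm{Cut}}
\newcommand{\chain}{\mathrm{Chain}}

\title{A Short Proof That Cake Cutting Really is a Piece of Cake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arndt, Im, Moseley and Pruhs recently showed that in the Robertson-Webb model a deterministic algorithm can divide a cake proportionally among $n$ players with $O(n)$ cuts and $O(n^2)$ evaluations. We give a much shorter proof. We keep their two-player doubling search, but use it in a problem about total orders in which every instance is feasible. The recursion then has no feasibility invariant to maintain, and its correctness comes down to comparing two adjacent players.
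\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem Statement}

The cake is the interval $[0,1]$. Each player $p\in\{1,\dots,n\}$ has a private nonnegative value function $\mu_p$ with integral $1$, and values the piece $(x,y)$ at $V_p(x,y)=\int_x^y\mu_p$. A partition of the cake among the players is \emph{proportionally fair} if every player values their own part at least $\frac1n$. In the Robertson-Webb model~\cite{RW,WS} an algorithm has two ways to learn about the value functions:
\begin{itemize}
\item A \emph{cut} $\cut_p(\alpha)$ returns a point $y$ with $V_p(0,y)=\alpha$.
\item An \emph{evaluation} $E_p(y)$, where $y$ was returned by an earlier cut of any player, returns $V_p(0,y)$.
\end{itemize}
As in~\cite{AIMP}, we first assume that the players are truthful and that $V_p(x,y)>0$ whenever $x<y$. Section~\ref{subsec:general} deals with both assumptions.

\subsection{Essential Background}

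The Last Diminisher algorithm of Banach and Knaster~\cite{Steinhaus} is proportionally fair and makes $O(n^2)$ cuts. Even and Paz~\cite{EP} lowered this to $O(n\log n)$ by divide and conquer. They also achieved $O(n)$ expected cuts with randomization, and conjectured that a deterministic algorithm cannot get by with $O(n)$ cuts. When evaluations are counted along with cuts, deterministic algorithms do need $\Omega(n\log n)$ queries. This was proved by Woeginger and Sgall~\cite{WS} for connected pieces, and by Edmonds and Pruhs~\cite{EdP} in general.

Arndt, Im, Moseley and Pruhs~\cite{AIMP} refuted the conjecture with their Late-Early algorithm, and theirs is the only earlier proof that we know of. A subproblem of that algorithm consists of a subinterval of the cake and two classes of players. It is kept feasible by a three-part invariant called the subsistence condition. Most of the proof consists of showing that each of six kinds of recursive call preserves this condition.

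\subsection{Our Results}

We give a short, self-contained proof of the main theorem of~\cite{AIMP}, with explicit constants.

\begin{theorem}\label{thm:main}
In the Robertson-Webb model, a deterministic algorithm can give each of $n$ truthful players a subinterval that they value at least $\frac1n$, using at most $14n$ cuts and $13n^2$ evaluations.
\end{theorem}

Section~\ref{sec:idea} explains the simplification, and says which ingredients come from earlier work. Section~\ref{sec:chain} contains the whole proof. Section~\ref{sec:related} mentions some further results.

\section{The Idea Behind the Simplification}\label{sec:idea}

We decide the left-to-right order of the players first, and hand out cake only at the very end. Let $\prec_j$ order the players by where they would cut off value $\frac jn$. For a sequence $s_1,\dots,s_n$ of the players to yield a fair division, it is enough that $s_j\prec_j s_{j+1}$ for every $j<n$. We call such a sequence a chain. Any $k$ players have a chain with respect to any $k$ orders: as in Last Diminisher, let $s_j$ be the $\prec_j$-smallest player not yet used. So however we split the players into $j$ on the left and $k-j$ on the right, both subproblems are feasible. The only thing that can fail is the one relation $s_j\prec_j s_{j+1}$ where the two chains meet.

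To control this relation we ask slightly more of the output. The caller names any player $a$, and the chain must start with $a$ or with a player before $a$ in the first order. This request can always be met, so it imposes no condition on the input. It takes the place of the subsistence condition.

Several ingredients come from~\cite{AIMP}: following two players at once, using a doubling search to find a late index followed by an early one, and the recurrence that makes the total cost of these searches linear. Our split is also among those that their rule permits, although we obtain it from one inequality between set sizes, without classifying the players. What is new is the reduction to chains and the strengthened guarantee on the output. Together they remove the subintervals, the two classes of players, the subsistence condition and the six lemmas that preserve it. These are all replaced by Lemma~\ref{lem:correct}. The orders $\prec_j$ themselves appear in~\cite{AIMP}, and before that in the lower bound instances of~\cite{WS}.

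\section{The Chain Algorithm}\label{sec:chain}

Section~\ref{subsec:hyp} reduces cake cutting to finding a chain. Sections~\ref{subsec:alg} and~\ref{subsec:impl} give the algorithm, and Sections~\ref{subsec:correct} and~\ref{subsec:complexity} analyze it. Logarithms are base $2$.

\subsection{Chains and the Strengthened Inductive Hypothesis}\label{subsec:hyp}

\begin{definition}
Let $\prec_1,\dots,\prec_k$ be total orders on a set $S$ of $k\ge1$ players.
\begin{itemize}
\item A \emph{chain} is an enumeration $s_1,\dots,s_k$ of $S$ such that $s_j\prec_j s_{j+1}$ for $1\le j<k$.
\item The \emph{probe} $(p,j)$ is the query that returns the set $\{r\in S: r\preceq_j p\}$.
\end{itemize}
\end{definition}

The order $\prec_k$ does not constrain a chain, and is included only to avoid boundary cases.

In a cake cutting instance, for $1\le j\le n$, let the \emph{mark} $y_{p,j}$ be the point with $V_p(0,y_{p,j})=\frac jn$. Let $\prec_j$ order the players by increasing $y_{p,j}$, with ties broken by player number.

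\begin{observation}\label{obs:reduction}
A probe of these orders can be answered with one cut and $n-1$ evaluations. A chain for these orders can be turned into a proportionally fair division into subintervals with $n-1$ further cuts.
\end{observation}

\begin{proof}
To answer the probe $(p,j)$, obtain $y_{p,j}=\cut_p(\frac jn)$ and ask every other player $r$ for $E_r(y_{p,j})$. The mark $y_{r,j}$ is left of, equal to, or right of $y_{p,j}$ according as the answer is greater than, equal to, or less than $\frac jn$.

Given a chain, obtain $x_j=y_{s_j,j}$ for $1\le j<n$, and let $x_0=0$ and $x_n=1$. For $j\ge2$ the relation $s_{j-1}\prec_{j-1}s_j$ gives $x_{j-1}\le y_{s_j,j-1}$. Hence for every $j\ge1$ we have $V_{s_j}(0,x_{j-1})\le\frac{j-1}n$ and $V_{s_j}(0,x_j)=\frac jn$. So $x_{j-1}<x_j$, and we give $s_j$ the piece $(x_{j-1},x_j)$, which they value at least $\frac1n$.
\end{proof}

We can now forget the cake. We solve the following problem recursively.
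\begin{description}
\item[Anchored chain problem:] Given any $k$ total orders on a set $S$ of $k$ players, accessible through probes, and any \emph{anchor} $a\in S$, find a chain with $s_1\preceq_1 a$.
\end{description}

\subsection{The Algorithm Description}\label{subsec:alg}

Algorithm~\ref{alg:chain} solves this problem. All free choices are made by a fixed rule, say in favor of lower-numbered players. In a recursive call, the listed orders are restricted to the listed set and renumbered from $1$. A probe inside a recursive call is therefore answered by one probe of the original orders.

\begin{algorithm}[H]
\caption{$\chain(S;\ \prec_1,\dots,\prec_k;\ a)$}\label{alg:chain}
\begin{algorithmic}[1]
\If{$k=1$}
\State \Return $a$\label{line:base}
\EndIf
\If{$a$ is the $\prec_1$-smallest player in $S$}\label{line:test}
\State \Return $a$ followed by $\chain(S-\{a\};\ \prec_2,\dots,\prec_k;\ a')$, for any $a'\in S-\{a\}$\label{line:first}
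\EndIf
\State Pick any $b\prec_1 a$, and write $D_i$ for the set $\{r\in S: r\preceq_i a\text{ or }r\preceq_i b\}$\label{line:D}
\State Find $j\in[1,k-1]$ with $|D_j|\ge j+1\ge|D_{j+1}|$ by the search of Lemma~\ref{lem:search}\label{line:search}
\State Pick any set $X$ of $j+1$ players with $D_j\cap D_{j+1}\subseteq X\subseteq D_j$\label{line:X}
\State Write $\{a,b\}=\{p,q\}$ with $q\prec_j p$, and let $L=X-\{p\}$
\State \Return $\chain(L;\ \prec_1,\dots,\prec_j;\ q)$ followed by $\chain(S-L;\ \prec_{j+1},\dots,\prec_k;\ p)$\label{line:split}
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Details}\label{subsec:impl}

A set $D_i$ is computed only when it is needed, by the two probes $(a,i)$ and $(b,i)$. Line~\ref{line:search} is a standard doubling search~\cite{BY}, used as in~\cite{AIMP}.

\begin{lemma}\label{lem:search}
An index $j$ as in line~\ref{line:search} can be found by computing at most $2+2\log\min(j,k-j)$ of the sets $D_i$.
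\end{lemma}

\begin{proof}
Call an index $i$ \emph{late} if $|D_i|>i$, and \emph{early} otherwise. Index $1$ is late because $a,b\in D_1$, and index $k$ is early. We want a late $j$ such that $j+1$ is early. Begin by testing $h=\lceil k/2\rceil$.

Suppose that $h$ is early. Test $\min(2^{t+1},h)$ for $t=0,1,\dots$, and stop at the first $t$ for which this index is early. Then $2^t$ is late and smaller than $h$. Bisect between these two indices, always keeping the left end late and the right end early. After at most $t$ more tests the ends are $j$ and $j+1$, where $2^t\le j\le h-1\le k/2$. The number of tests is at most $1+(t+1)+t\le2+2\log j$.

If $h$ is late, replace each index $i$ by $k+1-i$ and exchange the words late and early. Now $1$ is late, $h'=k+1-h$ is early, and $h'-1\le k/2$. So the same search finds some $j'\le k/2$ within $2+2\log j'$ tests in total, and we take $j=k-j'$.
\end{proof}

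\subsection{Correctness Analysis}\label{subsec:correct}

\begin{lemma}\label{lem:correct}
On every input, Algorithm~\ref{alg:chain} returns a chain $s_1,\dots,s_k$ with $s_1\preceq_1 a$.
\end{lemma}

\begin{proof}
We use induction on $k$. The claim is immediate if the algorithm returns in line~\ref{line:base} or line~\ref{line:first}, so suppose that it reaches line~\ref{line:D}. The set $X$ exists because $|D_j\cap D_{j+1}|\le j+1\le|D_j|$. It contains $p$ and $q$, since every $D_i$ does. Thus $|L|=j$, $q\in L$ and $p\in S-L$, so both calls in line~\ref{line:split} are well formed. By induction they return chains $s_1,\dots,s_j$ and $s_{j+1},\dots,s_k$ for their respective orders, with
\[
s_1\preceq_1 q\preceq_1 a\qquad\text{and}\qquad s_{j+1}\preceq_{j+1}p .
\]
It remains to check that $s_j\prec_j s_{j+1}$. Since $q\prec_j p$, we have $D_j=\{r\in S:r\preceq_j p\}$. As $s_j\in L\subseteq D_j-\{p\}$, it follows that $s_j\prec_j p$. The second displayed relation puts $s_{j+1}$ in $D_{j+1}$. If we had $s_{j+1}\prec_j p$, then $s_{j+1}$ would lie in $(D_j\cap D_{j+1})-\{p\}\subseteq L$, whereas it lies in $S-L$. Therefore $s_j\prec_j p\preceq_j s_{j+1}$.
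\end{proof}

\subsection{Complexity Analysis}\label{subsec:complexity}

\begin{lemma}\label{lem:count}
On $k$ players, Algorithm~\ref{alg:chain} makes at most $13(k-1)-4\log k$ probes.
\end{lemma}

\begin{proof}
We use induction on $k$. No probe is made when $k=1$. Otherwise the players are split into groups of sizes $m$ and $k-m$ with $1\le m\le k/2$, where line~\ref{line:first} counts as a split with $m=1$. Outside the recursive calls there is one probe in line~\ref{line:test}, which also supplies $b$. There are at most $4+4\log m$ probes in line~\ref{line:search}, and at most four in line~\ref{line:X}, which also tell us which player is $p$. So the total is at most
\[
(9+4\log m)+13(k-2)-4\log m-4\log(k-m)=13(k-1)-4\log\bigl(2(k-m)\bigr),
\]
and $2(k-m)\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:chain} on all $n$ players, with the orders given by their marks and with any anchor. By Lemmas~\ref{lem:correct} and~\ref{lem:count} it finds a chain with at most $13(n-1)$ probes. By Observation~\ref{obs:reduction} this gives a proportionally fair division into subintervals with at most $14(n-1)$ cuts and $13(n-1)^2$ evaluations.
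\end{proof}

\subsection{Handling Zero-Value Regions and Dishonest Players}\label{subsec:general}

Both extensions use the same devices as~\cite{AIMP}, and neither changes Algorithm~\ref{alg:chain} or its analysis.

If there are zero-value regions, then $V_p(0,y)=\frac jn$ may have many solutions, and a cut may return any of them. A chain yields a fair division whichever solutions serve as the marks, so we fix the marks as we go. When $y_{p,j}$ is needed and is not yet fixed, we fix it to be $\cut_p(\frac jn)$. When a probe $(p,j)$ finds that $E_r(y_{p,j})=\frac jn$ and $y_{r,j}$ is not yet fixed, we fix $y_{r,j}=y_{p,j}$. Every fixed mark is then a cut point, so all evaluations are legal. During the probe, a fixed mark $y_{r,j}$ is compared with $y_{p,j}$ directly. For every other $r$ we have $E_r(y_{p,j})\ne\frac jn$, so all candidates for $y_{r,j}$ lie strictly on one known side of $y_{p,j}$. Thus at every moment the answers given so far are correct for every way of fixing the remaining marks, and the proof above applies with the same bounds.

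If players may lie, then the requirement is that each truthful player receives value at least $\frac1n$. The first time that a player's answers fit no value function, discard the last answer and choose a value function that fits the earlier ones. Use it to answer that query and all later ones on the player's behalf. The resulting execution is a truthful execution on an instance in which every truthful player has their real value function, so these players get their shares.

\section{Other Related Work}\label{sec:related}

Before~\cite{AIMP}, Sgall and Woeginger~\cite{SW} had shown that $O_\epsilon(n)$ cuts suffice to give every player value $\frac{1-\epsilon}n$ deterministically.

For randomized algorithms, with cuts and evaluations counted together, Arndt, Pruhs and Tran~\cite{APT} proved that connected pieces require $\Omega(n\log n)$ expected queries. A recent preprint of Shah~\cite{Shah} achieves $O(n)$ expected queries with disconnected pieces.

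The conclusion of~\cite{AIMP} reports an announcement by Shah of a deterministic algorithm with $O_\epsilon(n)$ cuts and $O_\epsilon(n^{1+\epsilon})$ evaluations. We have not seen a proof of that result, and do not use it.

\section{Conclusion}

The linear bound on cuts follows from a fact about total orders: for any $n$ orders on $n$ elements, a chain can be found with $O(n)$ probes. Our proof does not improve the $O(n^2)$ bound on evaluations, and the question from~\cite{AIMP} of whether $O(n)$ cuts can be combined with $O(n\log n)$ evaluations is not settled here. The reduction in Observation~\ref{obs:reduction} spends one evaluation per comparison, so a positive answer to the following question would settle it.

\paragraph{Open Question:} Can a deterministic algorithm find a chain with $O(n\log n)$ comparisons of the form ``is $r\prec_j p$?'', in which only $O(n)$ distinct pairs $(p,j)$ occur?

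\end{document}
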